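# A Short Proof of the Emphasis Reparameterization Theorem for Normal Mixtures

Claude

*Autonomous unpublished manuscript*

**Abstract**

Ristad and Yianilos showed that nonnegative weights on almost any $d(d+3)/2$ points of $\mathbb{R}^d$ can reproduce the *a posteriori* class probabilities of every normal mixture. Their argument shrinks the mixture towards a point and compares two rates of convergence.

This paper gives a short, self-contained proof that needs no estimates. In natural parameters, the normal densities obtainable by weighting form a cone with an interior point. Such a cone contains a translate of every finite set, and a common translation of the components preserves class probabilities once the mixing coefficients are adjusted. The proof also covers datasets on which the original construction fails, and we correct a misprint in the original parameter count.

**Keywords:** *Normal Mixtures, Class Equivalence, Emphasis Reparameterization, Natural Parameters, Expectation Maximization (EM).*

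## 1 Introduction

A *normal mixture* on $\mathbb{R}^d$ consists of normal densities $N_1,\ldots,N_k$ and nonnegative *mixing coefficients* $p_1,\ldots,p_k$ with sum one. Used as a classifier, it assigns a point $x$ to class $i$ with probability

$$p(\omega_i|x)=\frac{p_iN_i(x)}{\sum_{\ell}p_\ell N_\ell(x)}. \tag{1}$$

Two mixtures are *class-equivalent* when these $k$ functions agree.

The EM algorithm [1] fits a mixture by placing weights, or *emphasis*, on the observations, with one row of weights for each component. With discriminative training in mind, Ristad and Yianilos [6] considered the following question:

> Can the class probabilities of every normal mixture be obtained by weighting one fixed dataset?

Their main result [6, theorem 2] says that they almost always can, provided the weighted covariance is left unnormalized. Earlier versions of their paper appeared as [5] and in [7], and we know of no later proof.

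The proof in [6] has three stages. Eigenvalue estimates first produce class-equivalent mixtures whose means coalesce and whose covariances tend to zero. The covariances are then shown to approach one another quadratically. Finally, a ball of attainable covariances, uniform over all nearby means, is shown to shrink only linearly. We replace these stages by one use of continuity and an exact scaling identity.

Several ingredients come from earlier work. Proposition 1 restates the ratio criterion of [6, proposition 1 and Eq. 7]. The same invariance underlies the equivalence of Gaussian and log-linear models established by Heigold and coauthors [3, 4]. The linear system in Eq. 4, the use of its continuity, and the scaled top row are also from [6]. That positive weights with a full-rank moment map yield an interior point is a familiar principle for truncated moment problems [2]. Our contribution is to use the homogeneity of emphasis in natural parameters, so that one interior point suffices, and to choose that point in a way that works for every admissible dataset. No result from these papers is assumed.

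Section 2 treats class equivalence and section 3 proves the theorem. Section 4, on which the proof does not depend, justifies two corrections to [6].

We end the introduction with the definition of emphasis. Given observations $s_1,\ldots,s_n\in\mathbb{R}^d$, a nonzero vector $\gamma$ of nonnegative weights generates the mean and covariance

$$\mu(\gamma)=\frac{\sum_j\gamma_js_j}{\sum_j\gamma_j},\qquad \Sigma(\gamma)=\sum_j\gamma_j\,(s_j-\mu(\gamma))(s_j-\mu(\gamma))^t. \tag{2}$$

We call $\gamma$ *positive* if all of its entries are strictly positive.

## 2 The *a Posteriori* Degeneracy in Natural Parameters

Let $V$ be the vector space of pairs $(A,b)$, where $A$ is a symmetric $d\times d$ matrix and $b\in\mathbb{R}^d$. Its dimension is $D=d(d+3)/2$, and we give it a Euclidean norm. Let $V_+$ be the open subset on which $A$ is positive definite.

**Definition 1** *The natural parameter of the normal density with covariance $\Sigma$ and mean $\mu$ is $\theta=(\Sigma^{-1},\Sigma^{-1}\mu)\in V_+$. We denote this density by $N_\theta$.*

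Every $\theta=(A,b)\in V_+$ arises in this way. Its covariance $A^{-1}$ and mean $A^{-1}b$ depend continuously on $\theta$, and $N_\theta(x)$ is a constant multiple of $\exp(-\frac12x^tAx+b^tx)$.

**Proposition 1** *Let $M$ be a normal mixture with natural parameters $\theta_1,\ldots,\theta_k$, and let $\eta\in V$ be such that every $\theta_i+\eta$ lies in $V_+$. Then some mixture of the densities $N_{\theta_i+\eta}$ is class-equivalent to $M$.*

**proof:** Write $\eta=(A,b)$ and $h(x)=\exp(-\frac12x^tAx+b^tx)$. Then $N_{\theta_i+\eta}=c_i\,h\,N_{\theta_i}$ for constants $c_i>0$. If $p_i$ are the mixing coefficients of $M$, put $m_i=p_i/(c_iZ)$, where $Z=\sum_\ell p_\ell/c_\ell$. The $m_i$ are nonnegative with sum one, and $m_iN_{\theta_i+\eta}=(h/Z)\,p_iN_{\theta_i}$. The common factor $h/Z$ cancels in Eq. 1. □

Although we shall not need it, the degeneracy theorem [6, theorem 1] follows at once. Taking $\eta=(I,x)/\alpha$ with $\alpha>0$ gives covariances $\alpha(I+\alpha\Sigma_i^{-1})^{-1}$ and means $(I+\alpha\Sigma_i^{-1})^{-1}(x+\alpha\Sigma_i^{-1}\mu_i)$. These tend to $0$ and $x$ respectively as $\alpha\to0$.

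## 3 Reparameterization by Emphasis

When $\Sigma(\gamma)$ is positive definite, let $\theta(\gamma)$ be the natural parameter of the density generated by $\gamma$. Multiplying the weights by $\alpha>0$ leaves the mean fixed and multiplies the covariance by $\alpha$. Hence

$$\theta(\alpha\gamma)=\theta(\gamma)/\alpha. \tag{3}$$

The attainable natural parameters therefore form a cone. For example, the observations $-1,1\in\mathbb{R}$ give $\theta(\gamma)=\frac14(\gamma_1^{-1}+\gamma_2^{-1},\ \gamma_1^{-1}-\gamma_2^{-1})$. Here the cone is the wedge $|b|<A$, and any finite set can be slid into it along the $A$ axis.

To state the hypothesis of the theorem, take $D$ observations. For $\mu\in\mathbb{R}^d$ define a linear map $S(\mu):\mathbb{R}^D\to V$, which we regard as a $D\times D$ matrix, by

$$S(\mu)\gamma=\sum_{j=1}^{D}\gamma_j\,\big((s_j-\mu)(s_j-\mu)^t,\ s_j-\mu\big).$$

Comparison with Eq. 2 shows that, for positive $\gamma$,

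$$S(\mu)\gamma=(\Sigma,0)\quad\Longleftrightarrow\quad\mu(\gamma)=\mu\ \text{ and }\ \Sigma(\gamma)=\Sigma. \tag{4}$$

**Condition 1** *The matrix $S(0)$, whose columns are the pairs $(s_js_j^t,s_j)$, is nonsingular.*

This is condition 1 of [6]. We use it to find an interior point of the cone.

**Proposition 2** *If $s_1,\ldots,s_D$ satisfy condition 1, then there are a positive vector $g$ and a radius $r>0$ such that every $\theta\in V$ with $\|\theta-\theta(g)\|<r$ equals $\theta(u)$ for some positive $u$.*

**proof:** No hyperplane contains all the observations. For if $s_j^ta=c$ for all $j$, with $a\ne0$, then every column $(A,b)$ of $S(0)$ satisfies $Aa=cb$, and so $(I,0)$ is not in the span of the columns. It follows that $\Sigma(\gamma)$ is positive definite for every positive $\gamma$. It also follows that the means $\mu(\gamma)$ of positive vectors fill a nonempty open set, namely the interior of the convex hull of the observations.

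The function $\det S(\mu)$ is a polynomial in $\mu$ that is nonzero at $0$, so it cannot vanish throughout this open set. Choose a positive $g$ for which $S(\mu(g))$ is nonsingular.

For $\theta$ near $\theta(g)$, let $\Sigma$ and $\mu$ be the covariance and mean of $N_\theta$, and put

$$u=S(\mu)^{-1}(\Sigma,0).$$

This is defined and continuous in $\theta$ near $\theta(g)$, and by Eq. 4 its value at $\theta(g)$ is $g$. So $u$ is positive throughout some ball about $\theta(g)$, and on that ball Eq. 4 gives $\theta(u)=\theta$. □

**Theorem 1 (Ristad and Yianilos)** *Suppose that some $D=d(d+3)/2$ of the observations $s_1,\ldots,s_n\in\mathbb{R}^d$ satisfy condition 1, and let $M$ be any $k$-component normal mixture on $\mathbb{R}^d$. Then there are a nonnegative $k\times n$ table with rows $\Gamma_1,\ldots,\Gamma_k$, and nonnegative $m_1,\ldots,m_{k-1}$ with sum at most one, such that $M$ is class-equivalent to the normal mixture having:*

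1. *mixing coefficients $m_1,\ldots,m_{k-1},\ 1-\sum_{i<k}m_i$;*
2. *means $\mu(\Gamma_1),\ldots,\mu(\Gamma_k)$;*
3. *covariances $\Sigma(\Gamma_1),\ldots,\Sigma(\Gamma_k)$.*

*Moreover, only the columns of those $D$ observations are used, and the top row may be taken to be $\alpha g$, where $g$ depends on the observations alone. The parameters are then the scalar $\alpha$, the other $(k-1)D$ table entries, and $m_1,\ldots,m_{k-1}$.*

**proof:** Give the remaining observations weight zero, and take $g$ and $r$ from proposition 2. Let $\theta_1,\ldots,\theta_k$ be the natural parameters of $M$, and choose $\alpha>0$ with $\alpha\|\theta_i-\theta_1\|<r$ for all $i$. Proposition 2 supplies positive vectors $u_1=g,u_2,\ldots,u_k$ with

$$\theta(u_i)=\theta(g)+\alpha(\theta_i-\theta_1). \tag{5}$$

Put $\Gamma_i=\alpha u_i$. By Eq. 3,

$$\theta(\Gamma_i)=\theta_i+\big(\theta(g)/\alpha-\theta_1\big).$$

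The term in parentheses does not depend on $i$, so proposition 1 provides the mixing coefficients. □

## 4 The Limitations of the Reduced Parameterization

Our reduced parameterization differs from the text of [6] in two details. This section shows that both changes are necessary.

The first concerns the top row. The theorem in [6] does not prescribe $g$, but its proof takes $g$ uniform, after moving the origin to the centroid of the $D$ observations. Whenever condition 1 survives this translation, our proof also allows uniform $g$. The condition need not survive, however, and then a uniform row can fail.

**Proposition 3** *The points $(2,1),(3,1),(-2,1),(1,2),(1,0)$ satisfy condition 1. Yet some two-component mixture is not class-equivalent to any mixture generated from them by a table with constant top row.*

**proof:** A polynomial in $x,y$ of degree at most two that vanishes at the first three points is divisible by $y-1$. If it also vanishes at the last two, it is a scalar multiple of $(x-1)(y-1)$. So no nonzero polynomial of degree at most two without constant term vanishes at all five points. This says that the rows of $S(0)$ are independent.

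Now move the origin to the centroid $(1,1)$, noting that emphasis and class equivalence respect translation. All five points then lie on the coordinate axes, so any row of weights with mean zero generates a diagonal covariance.

Let $M$ be an even mixture of two zero-mean densities for which $\Sigma_2^{-1}-\Sigma_1^{-1}$ is not diagonal. The polynomial $\log[p(\omega_2|\cdot)/p(\omega_1|\cdot)]$ then has an $xy$ term and no linear term. In a class-equivalent mixture with constant top row, the first mean is zero, and the absence of a linear term forces the second mean to be zero too. Both covariances are then diagonal, which contradicts the presence of the $xy$ term. □

The second detail is the count. The parameters listed in theorem 1 are those of the construction in [6], and there are $(k-1)D+k$ of them. The total printed in [6] is $(k-1)D+d$, because its proof counts $d-1$ mixing parameters where there are $k-1$. The next proposition determines the least possible number.

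**Proposition 4** *In theorem 1 the scalar $\alpha$ can be eliminated, leaving a smooth parameterization with $(k-1)(D+1)$ parameters. No family of $k$-component normal mixtures with a locally Lipschitz parameterization by fewer real numbers represents every class-equivalence class.*

**proof:** In the proof of theorem 1 choose $\alpha=r\,(1+\sum_i\|\theta_i-\theta_1\|^2)^{-1/2}$. Then Eq. 5 gives

$$\alpha^2=r^2-\sum_{i=2}^k\|\theta(u_i)-\theta(g)\|^2>0.$$

So $u_2,\ldots,u_k$ smoothly determine $\alpha$, and with it the table. Together with $m_1,\ldots,m_{k-1}$ they make $(k-1)(D+1)$ parameters.

For the lower bound, restrict attention to mixtures with positive mixing coefficients, a property preserved by class equivalence. The polynomials $\log[p(\omega_i|x)/p(\omega_1|x)]$, for $2\le i\le k$, have $(k-1)(D+1)$ coefficients in all. These depend smoothly on the mixture and are shared by class-equivalent mixtures.

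Every list of coefficients occurs. The differences $\theta_i-\theta_1$ can be prescribed by taking $\theta_1=(cI,0)$ with $c$ large, and the constant terms can then be prescribed through the ratios $p_i/p_1$. A family representing every class would therefore give a locally Lipschitz map onto $\mathbb{R}^{(k-1)(D+1)}$. But such a map has an image of measure zero if its domain lies in a Euclidean space of smaller dimension. □

Thus the printed total is attainable when $k\le d+1$, and no such parameterization attains it when $k>d+1$.

## 5 Concluding Remarks

The proof separates the dataset from the target. Proposition 2 concerns a single density and fixes $g$ and $r$ once. The target mixture, whatever its number of components, constrains $\alpha$ only through the inequality $\alpha\max_i\|\theta_i-\theta_1\|<r$.

The proof also shows where the unnormalized covariance is used. With the normalization of strict EM, rescaling the weights changes nothing and Eq. 3 is lost. This accords with the negative result of [6, section 4].

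Like the original theorem, the result concerns expressive power only. It does not provide an iteration that improves the *a posteriori* objective.
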